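# How Good Is the Committee Most Likely to Maximize Social Welfare?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When approval ballots are uncertain, one can elect the committee that is most likely to maximize social welfare. This objective ignores how badly the committee does when it is not optimal. We determine the worst-case ratio between the optimal expected welfare and the expected welfare of such a committee, for $m$ candidates and $k$ seats. Under the Lottery model with $m\ge 2k$, the ratio is $\binom{m-k}{k}$ up to factors polynomial in $m$. Under the Candidate Probability model, it is $\Theta(\sqrt{\rho/\ln(e\rho)})$, where $\rho=m/k$. Under the Three Valued Approval model, its supremum is exactly $2$. In this last model, a most likely committee is also robust. With probability at least $1/2$, it obtains a third of the realized optimal welfare, and half of it if the optimal expected welfare exceeds an absolute constant. No such guarantee holds under the Candidate Probability model, even when another committee is nearly optimal in every realization.

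**Keywords:** Committee Voting · Uncertain Preferences · Robust Committees

## 1 Introduction

Approval Voting fills $k$ seats with the candidates who have the most approvals, and thereby maximizes utilitarian social welfare. Often the seats must be filled before the approvals are known, on the basis of estimates from past behaviour or from a recommender system. The optimal committee is then a random object, and the decision maker needs a criterion for choosing one committee in advance.

Aziz, Guo, Kagita, Rastegari and Suzuki [1] study this choice under several models of uncertainty. In the *Lottery model*, each voter draws a ballot independently. In the *Candidate Probability model*, all individual approvals are independent. In the *Three Valued Approval (3VA) model*, each approval is known or is decided by a fair coin.

Their central objective is the probability of being social welfare maximizing, and we call a committee that maximizes it *most likely*. They caution that such a committee might be optimal in a few profiles and poor in all others. This leads them to a second notion: a committee is $(\alpha,\beta)$-*robust* if it obtains an $\alpha$ fraction of the realized optimum with probability at least $\beta$. They show that, under 3VA, a committee of maximum *expected* welfare is $(\frac12,\frac12)$-robust.

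Whether the caution is justified is not examined there. There is reason for concern, since even a most likely committee may be optimal with only exponentially small probability. Its choice is then governed by events that almost never occur. We therefore ask:

> *How much expected welfare can a most likely committee give up? When is a most likely committee automatically robust?*

### 1.1 Our Results

We first study the *price of likelihood*, the ratio between the optimal expected welfare $\mathrm{OPT}$ and the expected welfare of a most likely committee. Under the Lottery model, the price can be exponential in $k$ already with three candidates per seat. Under the Candidate Probability model, its order depends only on the number $\rho=m/k$ of candidates per seat, and we determine this order exactly. In particular, the price is bounded when $m=O(k)$, however small the approval probabilities are.

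We next turn to robustness. Under 3VA, the price is at most $2$, and every most likely committee is $(\frac13,\frac12)$-robust. Once $\mathrm{OPT}$ exceeds an absolute constant, it is $(\frac12,\frac12)$-robust, which matches the guarantee of [1] for the expected welfare maximizer. The price $2$ and the fraction $\frac12$ are best possible. These guarantees extend to every committee whose probability of being optimal is positive and cannot be raised by a single swap. We do not know whether the condition on $\mathrm{OPT}$ can be dropped.

Under the Candidate Probability model, the caution of [1] is justified: all most likely committees may fail to be robust even though a nearly perfect committee exists. Table 1 collects the results. The proofs of five auxiliary lemmas are in the appendix.

| Model | Worst-case price of likelihood | Robustness of most likely committees |
|---|---|---|
| Lottery | $\binom{m-k}{k}$ up to $\mathrm{poly}(m)$ factors, for $m\ge2k$ (Thm. 1) | no constant guarantee (Thm. 4) |
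| Candidate Probability | $\Theta(\sqrt{\rho/\ln(e\rho)})$ (Thm. 2) | no constant guarantee (Thm. 4) |
| 3VA | $2$ (Thm. 3, Prop. 1) | $(\frac13,\frac12)$ always; $(\frac12,\frac12)$ for large $\mathrm{OPT}$ (Thm. 3) |

*Table 1. Summary of results.*

### 1.2 Related Work

The closest work is [1], from which we take the objectives and the notion of robustness. It gives a 3VA instance in which committees of maximum expected welfare have different probabilities of being optimal, but no bound on the welfare of most likely committees. Aziz et al. [2] study justified representation in the same models, and Imber et al. [3] study possible and necessary committees under three-valued ballots. Procaccia et al. [4] select sets by maximum likelihood from noisy rankings and comparisons.

Similar objectives appear outside voting. Soliman et al. [5] ask for the most probable top-$k$ answer in an uncertain database. In ranking and selection, the probability of correct selection is commonly contrasted with expected opportunity cost; see Chick [6]. Wu and Chen [7] study correct top-$k$ selection for binomial populations. These last two works concern sampling procedures, whereas we fix the distributions and ask what maximizing one objective implies for the other. We are not aware of earlier bounds on this question for uncertain approvals.

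Our proofs use several classical tools: a single-crossing argument in the style of Karlin [8], de Moivre's identity for binomial tails [9], and the Efron–Stein inequality with the usual self-bounding argument [10].

## 2 Preliminaries

There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $1\le k<m$. Put $\rho=m/k$ and $L=\ln(e\rho)$. The *score* $X_c$ of candidate $c$ is the number of voters who approve $c$, and $\mu_c=\mathbb E X_c$. A committee $W$ is a set of $k$ candidates, its *members*. The other candidates are *outsiders*. We write
$$\mathrm{SW}(W)=\sum_{c\in W}X_c,\qquad \mu(W)=\sum_{c\in W}\mu_c,\qquad Z=\max_W \mathrm{SW}(W),\qquad \mathrm{OPT}=\max_W\mu(W).$$
A committee is *social welfare maximizing* (SWM) in a realization if $\mathrm{SW}(W)=Z$, that is, if no outsider scores more than a member.

### 2.1 Uncertain Preference Models

1. **Lottery model.** Each voter has a distribution over approval sets, and voters are independent.
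2. **Candidate Probability model.** Voter $i$ approves $c$ with probability $p_{i,c}$, independently over all pairs $(i,c)$.
3. **3VA model.** In addition, every $p_{i,c}$ lies in $\{0,\frac12,1\}$.

Each model is a special case of the one before. In all three, $X_c$ is a sum of independent Bernoulli variables. In the last two, the scores are also independent of each other.

### 2.2 Most Likely Committees

Let $f(W)=\Pr[W\text{ is SWM}]$. A committee is *most likely* if it maximizes $f$. The *price of likelihood* of an instance is the largest value of $\mathrm{OPT}/\mu(W)$ over most likely $W$, with $0/0=1$. A committee is $(\alpha,\beta)$-*robust* if $\Pr[\mathrm{SW}(W)\ge\alpha Z]\ge\beta$.

Some committee is SWM in every realization, so a most likely $W$ satisfies
$$f(W)\ge\binom mk^{-1}\ge e^{-kL}.\tag{1}$$
For every committee $W$ and real $y$, we have $Z\le ky+\sum_{c\in C}(X_c-y)^+$. Equivalently,
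$$Z\le\sum_{c\in W}\max(X_c,y)+\sum_{d\notin W}(X_d-y)^+.\tag{2}$$
The same reasoning applied to the means gives
$$\mathrm{OPT}\le\sum_{c\in W}\max\Big(\mu_c,\max_{d\notin W}\mu_d\Big)\le\mu(W)+k\max_{d\notin W}\mu_d.\tag{3}$$

For an integer $t$, write
$$P_c(t)=\Pr[X_c=t],\qquad F_c(t)=\Pr[X_c\le t],\qquad S_c(t)=\Pr[X_c\ge t].$$
The *odds* of $c$ at $t$ are $\omega_c(t)=S_c(t)/F_c(t)\in[0,\infty]$. For independent scores, define
$$G_t(W)=\prod_{c\in W}S_c(t)\prod_{d\notin W}F_d(t).$$
This is the probability that $t$ separates members from outsiders, so $G_t(W)\le f(W)$. If $G_t(W)>0$, then replacing a member $c$ by an outsider $d$ multiplies $G_t$ by $\omega_d(t)/\omega_c(t)$. We denote the resulting committee by $W-c+d$.

Section 3 determines the price of likelihood under the Lottery and Candidate Probability models. Section 4 treats the 3VA model and robustness.

## 3 Expected Welfare of Most Likely Committees

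We begin with the Lottery model. Here a rare but predictable outcome can be more likely than each of many valuable outcomes.

**Theorem 1.** *Let $m\ge2k$ and $K=\binom{m-k}{k}$. Under the Lottery model, the worst-case price of likelihood lies between $(K-1)k^2/(m-k)$ and $3+4k^2L(K+1)$.*

*Proof.* For the lower bound, split $C$ into a set $A$ of size $k$ and a set $B$ of size $m-k$. There is one voter. With probability $1/K$ she approves one uniformly random candidate of $A$. Otherwise she approves a uniformly random $k$-subset of $B$.

Then $f(A)=1/K$. A committee with $j$ members in $A$, where $0<j<k$, has $f=j/(kK)$. A committee inside $B$ has $f=(1-1/K)/K$. Hence $A$ is the only most likely committee. It has $\mu(A)=1/K$, whereas $\mathrm{OPT}\ge(1-1/K)k^2/(m-k)$.

For the upper bound, let $W$ be most likely. Put $q=\Pr[\mathrm{SW}(W)>0]$ and $z=\Pr[Z>0]$, so that $f(W)\le1-z+q$. Whenever $\mathrm{SW}(W)=0<Z$, one of the $K$ committees disjoint from $W$ is SWM. One of them therefore has $f\ge1-z+(z-q)/K$, and it follows that $z\le(K+1)q$. Since $q\le\mu(W)$ and $z\ge1-e^{-\mu_d}$, every candidate $d$ satisfies
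$$\min(1,\mu_d)\le2(K+1)\mu(W).$$

Now take an outsider $d$ and a member $c$ with $\mu_c\le\mu(W)/k$. For $x,x'\in\{0,1\}$ we have $2^{x-x'}\le1+x-x'/2$. As voters are independent,
$$f(W)\le\mathbb E\,2^{X_c-X_d}\le e^{\mu_c-\mu_d/2}.$$
By (1), $\mu_d\le2\mu_c+2kL$, and hence $\mu_d\le2\mu_c+2kL\min(1,\mu_d)$. The upper bound follows from (3). ∎

Under the Candidate Probability model, the loss has a different source. A large crowd of weak candidates can make it necessary to bet on a few of them.

**Example 1.** Let $n\ge2$ and $\rho\ge4$. There are $k$ *safe* candidates, each certainly approved by $n-1$ voters and disapproved by the last. The others are *long shots*, which each voter approves with probability $q=(2\ln\rho/\rho)^{1/n}$.

A committee containing a safe candidate is SWM only if no outsider scores $n$. At least $m/2$ outsiders are long shots, so this has probability at most $(1-q^n)^{m/2}\le\rho^{-k}$. A committee of long shots is SWM with probability at least $q^{nk}>\rho^{-k}$. Thus every most likely committee consists of long shots.

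With two voters, this example is the worst possible up to a constant factor.

**Theorem 2.** *Under the Candidate Probability model, for all $m>k$, the worst-case price of likelihood is $\Theta(\sqrt{\rho/L})$, with absolute implied constants.*

*Proof.* For $\rho\ge4$, Example 1 with $n=2$ has price at least $1/(2q)=\sqrt{\rho/(8\ln\rho)}$. For $\rho<4$, the lower bound is trivial.

For the upper bound, let $W$ be most likely, and put $\lambda=\mu(W)/k$ and $\lambda_0=\sqrt{L/\rho}\le1$. We must show that $\mathrm{OPT}=O(\mu(W)/\lambda_0)$.

Write $z_c=-\ln P_c(0)$. We use the following facts about Bernoulli sums:
$$S_c(j)\le\frac{\mu_c^j}{j!},\qquad S_c(2)\le\mu_cS_c(1),\qquad \mu_c\le z_c,\qquad \frac{F_c(1)}{P_c(0)}\ge1+z_c\ \text{ if }P_c(0)>0.$$
The first two are union bounds. The last two follow from $p\le-\ln(1-p)\le p/(1-p)$. In particular, $\mu_c\le2S_c(1)$ whenever $S_c(1)\le\frac12$.

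**Large average score.** Let $\mu(W^\circ)=\mathrm{OPT}$, and put $A=W^\circ\setminus W$ and $B=W\setminus W^\circ$. If $W$ is SWM, the total score of $B$ is at least that of $A$. Hence
$$f(W)\le\mathbb E\,2^{\sum_BX_c-\sum_AX_d}\le e^{\mu(B)-\mu(A)/2}.$$
By (1), $\mathrm{OPT}\le2\mu(W)+2kL$. If $\lambda\ge\rho^{-1/3}/100$, the ratio is at most $2+200L\rho^{1/3}=O(1/\lambda_0)$.

From now on, assume $\lambda<\rho^{-1/3}/100$. By (3), it suffices to show that $\mu_d=O(\lambda/\lambda_0)$ for every outsider $d$.

**Reduction to three thresholds.** The inequality of arithmetic and geometric means gives
$$\Pr\Big[\min_{c\in W}X_c\ge j\Big]\le(\lambda^j/j!)^k.\tag{4}$$
For $j=3$, this is at most $f(W)/4$ by (1). So $G_t(W)\ge f(W)/4$ for some $t\in\{0,1,2\}$. Since $W$ is most likely,
$$G_{t'}(W')\le4G_t(W)\quad\text{for all }t'\text{ and }W'.\tag{5}$$
Fix a member $c$ with $\mu_c\le\lambda$, so that $F_c(t)\ge1-\lambda$. Applying (5) to $W-c+d$ gives, for every outsider $d$,
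$$S_d(t)\le\omega_d(t)\le4\omega_c(t)\le5\lambda^t/t!.\tag{6}$$

**Case $t=1$.** Here $S_d(1)\le5\lambda$, so $\mu_d\le10\lambda$.

**Case $t=2$.** Here $S_d(2)\le3\lambda^2$. This forces $\mu_d<3$, since otherwise Chebyshev's inequality gives $F_d(1)\le\mu_d/(\mu_d-1)^2\le3/4$. Moreover,
$$4\ge\frac{G_1(W)}{G_2(W)}\ge\lambda^{-k}(1-3\lambda^2)^m\ge\lambda^{-k}e^{-4m\lambda^2}.$$
Thus $4\rho\lambda^2\ge\ln(1/(4\lambda))\ge L/3$. So $\lambda=\Omega(\lambda_0)$, and $\mu_d=O(\lambda/\lambda_0)$.

**Case $t=0$.** By (6), every outsider has $\mu_d\le z_d\le\ln5<2$. We first improve (1) to
$$f(W)\ge(\varepsilon\lambda_0^2)^k\quad\text{for an absolute constant }\varepsilon>0.\tag{7}$$
Let $\nu$ be the $k$-th largest value of $z_d$ among outsiders. Let $R$ be the set of outsiders left after removing $k$ with the largest values. If there are fewer than $k$ outsiders, take $\nu=0$ and $R=\emptyset$. Then
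$$f(W)\ge G_0(W)\ge5^{-k}\exp\Big(-\sum_{d\in R}z_d\Big).$$
If $\nu\le\lambda_0^2/2$, the sum is at most $kL/2$. Hence $f(W)\ge(5\sqrt{e\rho})^{-k}$, which implies (7).

Otherwise, form $W'$ by replacing all members of mean at most $\frac12$ with equally many outsiders of largest $z_d$. Consider the factors of $G_1(W')/G_0(W)$.

- A retained member contributes at least $1-e^{-1/2}\ge\frac13$, and a removed member at least $\frac12$.
- Each of the $k$ outsiders not in $R$ contributes at least $\min(1,\nu)\ge\nu/2$.
- Each $d\in R$ contributes at least $1+z_d$.

By (5), $\sum_R\ln(1+z_d)\le k\ln(24/\nu)$. Since $z\le(1+\nu/2)\ln(1+z)$ for $0\le z\le\nu$, and $\nu<2$, we obtain $\sum_Rz_d\le k(\ln(24/\nu)+3)$. So $f(W)\ge(\nu/(120e^3))^k$, which again implies (7).

Now put $\eta=\lambda^2/(\varepsilon\lambda_0^2)$. If $\eta\ge1/10$, then $\lambda=\Omega(\lambda_0)$ and we are done. Otherwise, (4) and (7) show that all members score at least $2$ with probability at most $\eta f(W)/2$.

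Fix an outsider $d$ and compare $W$ with $W-c+d$. Let $a$ be the largest score of the other outsiders, or $0$ if there are none. Let $b$ be the smallest score of the other members, or $\infty$ if there are none. The event $E=\{a\le\min(1,b)\}$ is independent of $(X_c,X_d)$, and $\Pr[E]\ge G_0(W)\ge f(W)/4$.

If $E$ holds and $X_c=0<X_d$, then $W-c+d$ is SWM and $W$ is not. Conversely, suppose that $W$ is SWM and $W-c+d$ is not. Then $X_c\ge1$, and either $E$ holds or all members score at least $2$. As $f(W-c+d)\le f(W)$,
$$(1-\lambda)S_d(1)\Pr[E]\le\lambda\Pr[E]+\eta f(W)/2.$$
Hence $(1-\lambda)S_d(1)\le\lambda+2\eta$, and in particular $S_d(1)<\frac12$. We conclude that $\mu_d=O(\lambda+\sqrt\eta)=O(\lambda/\lambda_0)$. ∎

## 4 Robustness of Most Likely Committees

Under 3VA, we need only local optimality. Call $W$ *swap-stable* if $f(W)>0$ and $f(W-c+d)\le f(W)$ for all $c\in W$ and $d\notin W$. Every most likely committee is swap-stable.

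**Theorem 3.** *There is an absolute constant $M_0$ such that, under the 3VA model, every swap-stable committee $W$ satisfies the following.*

- *(a) $\mu(W)\ge\mathrm{OPT}/2$.*
- *(b) $W$ is $(\frac13,\frac12)$-robust.*
- *(c) If $\mathrm{OPT}\ge M_0$, then $W$ is $(\frac12,\frac12)$-robust.*

A 3VA score has the form $X_c=l_c+\mathrm{Bin}(u_c-l_c,\frac12)$, where $l_c$ and $u_c$ are its smallest and largest possible values. It is symmetric about $\mu_c=(l_c+u_c)/2$.

The proof distinguishes two situations. If no outsider can score more than twice the mean of any member, symmetry suffices. Otherwise, some outsider is better than some member at all high thresholds. A swap can then be unprofitable only if all outsiders stay low reasonably often, and this limits how much they can add to $Z$.

The first lemma says that an advantage in odds persists at higher thresholds.

**Lemma 1.** *Consider two 3VA scores and an integer $t$ with $l_d\le t\le u_c<u_d$ and $\omega_c(t)<\omega_d(t)$. For every integer $x$ with $t<x\le u_d$,*
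$$S_c(x)<S_d(x)\qquad\text{and}\qquad P_c(x)S_d(x)\ge P_d(x)S_c(x).$$
*In particular, $\omega_c(x)<\omega_d(x)$ for $t\le x\le u_c$.*

The second lemma turns swap-stability into a constraint on all outsiders at once.

**Lemma 2.** *Let $W$ be swap-stable under 3VA, and let $c\in W$ and $d\notin W$ satisfy $u_c<u_d$. If $G_t(W)>0$ and $\omega_d(t)\ge(1+\delta)\omega_c(t)$ for some $\delta>0$, then*
$$\delta\,G_t(W)\le\prod_{d'\notin W}F_{d'}(t-1).$$

The remaining lemmas are estimates for fair coins.

**Lemma 3.** *For a 3VA score and an integer $t>l_d$,*
$$\mathbb E\big(X_d-t+\tfrac12\big)^+\le\frac{u_d-l_d+1}{4}\,\ln\frac{F_d(t)}{F_d(t-1)}.$$

**Lemma 4.** *If $Y\sim\mathrm{Bin}(2s+g,\frac12)$ with integers $s,g\ge0$, then $\omega_Y(s)\ge1+\frac{g(g+1)}{s+g+1}$.*

**Lemma 5.** *Under 3VA, for every committee $W$ and every $w\ge1$,*
$$\mathrm{Var}\big(Z-w\,\mathrm{SW}(W)\big)\le\frac{w^2}{4}\sum_{c\in W}(u_c-l_c)+\frac12\,\mathbb EZ.$$

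*Proof of Theorem 3.* Let $d^*$ be an outsider with the largest upper value $N=u_{d^*}$. Let $c^*$ be a member with the smallest mean $\mu_*$.

**Step 1: The symmetric argument.** Suppose that $N\le w\mu_*$ for some $w\ge2$. Since $u_c\le2\mu_c$, inequality (2) with $y=N$ gives $Z\le w\mu(W)$ in every realization. By symmetry, $\mathrm{SW}(W)\ge\mu(W)$ with probability at least $\frac12$. So $W$ is $(1/w,\frac12)$-robust; this is the argument used in [1].

If $N\le2\mu_*$, all three claims follow, because $\mathrm{OPT}\le\mathbb EZ$. From now on, assume $N\ge2\mu_*+1$. Put $s=\lceil\mu_*\rceil$ and $g=N-2s\ge0$, and let $Y\sim\mathrm{Bin}(N,\frac12)$.

**Step 2: Choosing a threshold.** We first show that
$$\omega_Y(s)\ge\Big(1+\frac1{s+1}\Big)\omega_{c^*}(s).\tag{8}$$
If $\mu_*=s$, then $\omega_{c^*}(s)=1$ and $g\ge1$, so Lemma 4 applies. If $\mu_*=s-\frac12$, then $s$ is a mode of $X_{c^*}$, which takes at most $2s$ values. Therefore
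$$\omega_{c^*}(s)=\frac1{1+2P_{c^*}(s)}\le\frac s{s+1},\tag{9}$$
while $\omega_Y(s)\ge1$. This proves (8).

We now define a threshold $\tau$, a number $\delta$ and a member $c_0$.

- **Type A.** Some integer $t\in[0,s]$ and some member $c$ satisfy $\omega_Y(t)\ge2\omega_c(t)$. Let $\tau$ be the least such $t$, let $c_0$ be such a member at $\tau$, and put $\delta=1$.
- **Type B.** Otherwise, put $\tau=s$, $c_0=c^*$ and $\delta=1/(s+1)$.

Every member has $u_c\ge s\ge\tau$, so in both types $\omega_Y(\tau)\ge(1+\delta)\omega_{c_0}(\tau)>0$. A score with upper value at least $N$ stochastically dominates $Y$, so its odds are at least those of $Y$. Consequently $u_{c_0}<N$, and $\omega_{d^*}\ge\omega_Y$ at every threshold.

Let $l^*=\max_{d\notin W}l_d$. Since $f(W)>0$, every member has $u_c\ge l^*$. Hence $G_t(W)>0$ for $t=\max(\tau,l^*)$.

Suppose that $l^*\ge\tau$. Lemma 1, applied to $c_0$ and $Y$, gives $\omega_{c_0}(l^*)<\omega_Y(l^*)\le\omega_{d^*}(l^*)$. Lemma 2 at $l^*$ then bounds a positive number by $0$, a contradiction. Thus
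$$l_d<\tau\ \text{ for every outsider }d,\quad\text{and in particular }\tau\ge1.$$

Put $\theta=\tau-\frac12$ and $\pi_c=-\ln S_c(\tau)$. Lemma 2 at $\tau$ gives
$$\sum_{d\notin W}\ln\frac{F_d(\tau)}{F_d(\tau-1)}\le\sum_{c\in W}\pi_c+\ln\frac1\delta.$$
By Lemma 3,
$$\sum_{d\notin W}\mathbb E(X_d-\theta)^+\le\frac{N+1}4\Big(\sum_{c\in W}\pi_c+\ln\frac1\delta\Big).\tag{10}$$

**Step 3: Charging the members.** With $\gamma=1/60$, we claim that every member $c$ satisfies
$$\mathbb E(\theta-X_c)^++\frac{N+1}4\,\pi_c\le(1-\gamma)\mu_c.\tag{11}$$
Write $\varphi=F_c(\tau-1)$. Since $\mu_c\ge\theta$, we have $\varphi\le\frac12$, with equality if $\mu_c=\theta$. By convexity, $\pi_c=-\ln(1-\varphi)\le2\varphi\ln2$. The choice of $\tau$ also gives
$$\varphi\le\frac1{\omega_c(\tau-1)}<\frac2{\omega_Y(\tau-1)}.\tag{12}$$

Suppose first that $\tau=1$. If $l_c\ge1$, the left side of (11) vanishes. If $l_c=0$, then (12) reads $2^{-u_c}<2^{1-N}$, so $u_c\ge N\ge2$. The left side is then at most $2^{-u_c}(u_c+2)/2\le\frac12\le\mu_c/2$.

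Now suppose that $\tau\ge2$, so $\mu_c\ge\frac32$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E(\theta-X_c)^+\le\tfrac12\,\mathbb E|X_c-\mu_c|\le\tfrac14\sqrt{2\mu_c}\le\mu_c/\sqrt{12}.$$
As $\ln2+1/\sqrt{12}<1-\gamma$, it remains to show that $(N+1)\varphi\le2\mu_c$.

This is immediate if $N+1\le4\mu_c$. Otherwise $N\ge4\mu_c\ge4\tau-2\ge6$, and $\tau-1$ lies at least $(N+2)/4$ below the mean of $Y$. Chebyshev's inequality and symmetry give $F_Y(\tau-1)\le2N/(N+2)^2$, whence $\omega_Y(\tau-1)>(N+2)/2$. By (12), $\varphi<4/(N+2)\le\frac12$. So $\mu_c\ne\theta$, which means that $\mu_c\ge2$. Therefore $(N+1)\varphi<4\le2\mu_c$, and (11) is proved.

Combining (10) and (11) with (2) at $y=\theta$, we obtain
$$\mathbb EZ\le(2-\gamma)\mu(W)+\frac{N+1}4\ln\frac1\delta.\tag{13}$$

**Step 4: Claims (a) and (b) for Type A.** Here $\mathrm{OPT}\le\mathbb EZ\le2\mu(W)$, which is (a).

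For (b), note that $l_{c^*}\ge1$. Otherwise $\omega_{c^*}(0)=2^{2\mu_*}\le\omega_Y(0)/2$, which would give $\tau=0$. Hence $\sum_W(u_c-l_c)\le2\mu(W)-2$. The integer variable $D=Z-3\,\mathrm{SW}(W)$ has $\mathbb ED\le-\mu(W)$, and Lemma 5 gives
$$\mathrm{Var}\,D\le\tfrac{11}2\mu(W)-\tfrac92\le(1+\mu(W))^2.$$
By Cantelli's inequality,
$$\Pr[D\ge1]\le\frac{\mathrm{Var}\,D}{\mathrm{Var}\,D+(1+\mu(W))^2}\le\frac12.$$

**Step 5: Claims (a) and (b) for Type B.** Here $\omega_Y(s)<2\omega_{c^*}(s)\le2$. Lemma 4 gives $g^2\le s$, that is,
$$N\le2s+\lfloor\sqrt s\rfloor.\tag{14}$$
We deduce that $N\le3\mu_*$. This is clear if $\mu_*=s$. If $\mu_*=s-\frac12$, there are three cases.

- For $s\ge3$, (14) gives $N\le3s-2$.
- For $s=2$, (9) gives $\omega_Y(2)<\frac43$. Lemma 4 then forces $g=0$, so $N=4$.
- For $s=1$, (9) gives $\omega_Y(1)<1$, which is impossible.

Step 1 with $w=3$ now yields (b). Every outsider has $\mu_d\le(s-1+N)/2\le2\mu_*$, so (3) yields (a).

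**Step 6: Claim (c).** We show that, for an absolute constant $\kappa$,
$$\mathbb EZ\le(2-\gamma)\mu(W)+\kappa.\tag{15}$$
For Type A, this is (13). For Type B with $s$ bounded by an absolute constant, it follows from (13) and (14). It remains to treat Type B with $s$ large. Below, $o(1)$ denotes a quantity that tends to $0$ as $s\to\infty$, uniformly over instances.

Let $x_0=\lceil(2N+s)/3\rceil$. For an outsider $d$ and $x_0\le x\le u_d$,
$$\frac{P_d(x+1)}{P_d(x)}=\frac{u_d-x}{x+1-l_d}\le\frac{N-x}{x+2-s}\le\frac12.$$
Put $j=\lceil\sqrt s\rceil$ and $y=x_0+j$. By (14), $y=(\frac53+o(1))s$. The geometric decay gives
$$\mathbb E(X_d-y)^+\le2^{-j}\,\mathbb E(X_d-x_0)^+\le2^{-j}\,\mathbb E(X_d-\theta)^+.$$
Using (10) and $\pi_c\le1$,
$$\sum_{d\notin W}\mathbb E(X_d-y)^+\le2^{-j}\,\frac{3s+1}4\,\big(k+\ln(s+1)\big)=o(1)\,\mu(W).$$
Each member has $\mu_c\ge s-\frac12$, so
$$\mathbb E\max(X_c,y)\le\max(\mu_c,y)+\tfrac14\sqrt{2\mu_c}\le\big(\tfrac53+o(1)\big)\mu_c.$$
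By (2), $\mathbb EZ\le(\frac53+o(1))\mu(W)$, which proves (15) for large $s$.

Finally, Lemma 5 and (15) give $\mathrm{Var}(Z-2\,\mathrm{SW}(W))\le3\mu(W)+\kappa$. If $\gamma\mu(W)>\kappa$, Chebyshev's inequality yields
$$\Pr[Z>2\,\mathrm{SW}(W)]\le\frac{3\mu(W)+\kappa}{(\gamma\mu(W)-\kappa)^2}.$$
By (a), $\mu(W)\ge\mathrm{OPT}/2$. So the right side is at most $\frac12$ once $\mathrm{OPT}$ exceeds an absolute constant. ∎

Neither the factor in (a) nor the welfare fraction in (c) can be improved.

**Proposition 1.** *For every $k$ and every even $n\ge2$, there is a 3VA instance with $\mathrm{OPT}=k(n-1)$ in which every most likely committee has expected welfare $kn/2$ and is not $(\alpha,\frac12)$-robust for any $\alpha>\frac12$.*

*Proof.* Use Example 1 with $q=\frac12$ and $m$ large. A committee of long shots has $f\ge2^{-nk}$, and any other committee has $f\le(1-2^{-n})^{m/2}$. So a most likely committee $W$ consists of long shots. For $\alpha>\frac12$,
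$$\Pr[\mathrm{SW}(W)\ge\alpha Z]\le\Pr[\mathrm{SW}(W)>kn/2]+\Pr[Z<kn].$$
The first term is a constant below $\frac12$, and the second tends to $0$ as $m$ grows. ∎

Aziz et al. [1] show that under the Candidate Probability model there may be no robust committee at all. Our last result shows that most likely committees can fail even when a very robust committee exists.

**Theorem 4.** *For all $\alpha,\beta,\varepsilon\in(0,1)$ and every $k$, there is a Candidate Probability instance in which some committee is $(1-\varepsilon,1)$-robust but no most likely committee is $(\alpha,\beta)$-robust.*

*Proof.* Take Example 1 with $n\ge\max(2,1/\varepsilon)$. The safe committee has welfare $k(n-1)\ge(1-\varepsilon)Z$ in every realization. A most likely committee $W$ has $\mu(W)=knq$, and $Z\ge k(n-1)$. By Markov's inequality, $\Pr[\mathrm{SW}(W)\ge\alpha Z]\le2q/\alpha$. This is less than $\beta$ when $\rho$ is large. ∎

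## 5 Conclusions

The welfare of a most likely committee depends sharply on the model of uncertainty. The loss can be exponential in $k$ when a voter's approvals are correlated. It grows roughly as the square root of the number of candidates per seat when they are independent, and it is at most a factor of two for three-valued ballots. In the last case, the committee is also robust, although the objective that selects it gives no credit for being nearly optimal.

We have not determined whether Theorem 3(c) holds without the condition on $\mathrm{OPT}$. It would also be interesting to find the price of likelihood when all nonzero approval probabilities are at least a fixed constant, since scores are then no longer symmetric.

## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 1

The union of the two supports is an interval of integers. On it, define $\ell(x)=P_c(x)/P_d(x)\in[0,\infty]$. For consecutive points of the common support,
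$$\frac{\ell(x+1)}{\ell(x)}=\frac{u_c-x}{u_d-x}\cdot\frac{x+1-l_d}{x+1-l_c}.$$
If $l_d\le l_c$, this ratio is nonincreasing in $x$, and $\ell$ vanishes outside $[l_c,u_c]$. If $l_d>l_c$, the ratio is below $1$, while $\ell$ is infinite to the left of $l_d$ and zero to the right of $u_c$. In both cases $\ell$ is unimodal.

The inequality $\omega_c(t)<\omega_d(t)$ implies $S_c(t)<S_d(t)$ or $F_c(t)>F_d(t)$. So $S_c(x)<S_d(x)$ holds at $x=t$ or at $x=t+1$.

Suppose that it holds at some $x$ with $t\le x\le u_d$, and put $q=S_c(x)/S_d(x)<1$. Since $F_c(x-1)>F_d(x-1)$, the function $\ell$ exceeds $1$ somewhere to the left of $x$. If $\ell(x)<q$, then $\ell$ also exceeds $q$ somewhere to the right of $x$, contradicting unimodality. Hence $P_c(x)\ge qP_d(x)$, which is the second claimed inequality at $x$. Subtracting it from $S_c(x)=qS_d(x)$ gives $S_c(x+1)\le qS_d(x+1)$. Induction proves both inequalities.

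For $t<x\le u_c$, the first inequality at $x$ and at $x+1$ gives $\omega_c(x)<\omega_d(x)$. ∎

### A.2 Proof of Lemma 2

Since $G_t(W)>0$, we have $l_d\le t\le u_c$ and $0<\omega_c(t)<\omega_d(t)<\infty$. So Lemma 1 applies.

For a committee $U$, let $h(U)$ be the probability that $U$ is SWM and all its members score at least $t$. Condition on all scores except $X_c$ and $X_d$. Let $a$ be the maximum of $t$ and the scores of the other outsiders. Let $b$ be the smallest score of the other members, or $\infty$ if there are none.

If $a>b$, the conditional contributions to $h(W)$ and $h(W-c+d)$ are both zero. Otherwise they are, respectively,
$$S_c(a)F_d(a)+\sum_{a<x\le b}P_d(x)S_c(x)\qquad\text{and}\qquad S_d(a)F_c(a)+\sum_{a<x\le b}P_c(x)S_d(x).$$
By Lemma 1, each term of the second expression is at least the corresponding term of the first. When $a=t$, the leading term is larger by a factor of at least $1+\delta$. Since $\Pr[a=t\le b]\,S_c(t)F_d(t)=G_t(W)$, swap-stability gives
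$$f(W)\ge f(W-c+d)\ge h(W-c+d)\ge h(W)+\delta\,G_t(W).$$
Finally, $f(W)-h(W)$ is the probability that $W$ is SWM and some member scores below $t$. In that event, every outsider scores at most $t-1$. ∎

### A.3 Proof of Lemma 3

After a shift, we may assume that $X_d\sim\mathrm{Bin}(v,\frac12)$ and $t\ge1$. We drop the subscript $d$. Summing the identity
$$(x-v/2)P(x)=\tfrac12\big(xP(x)-(x+1)P(x+1)\big)$$
over $x\ge t$ gives de Moivre's formula $\sum_{x\ge t}(x-v/2)P(x)=tP(t)/2$.

Put $H=\mathbb E(X-t+\frac12)^+$, $\Delta=(v+1)/2-t$ and $\bar F=(F(t)+F(t-1))/2$. Then
$$H=\frac{tP(t)}2+\Delta S(t)=\frac{(v+1)P(t)}4+\Delta(1-\bar F).$$
Since $\Delta=\mathbb E(X-t+\frac12)\le H$, it follows that $H\le(v+1)P(t)/(4\bar F)$. The inequality $\ln(x/y)\ge2(x-y)/(x+y)$, valid for $x\ge y>0$, gives $P(t)/\bar F\le\ln(F(t)/F(t-1))$. ∎

### A.4 Proof of Lemma 4

By symmetry, $F_Y(s)=S_Y(s+g)$. Therefore
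$$S_Y(s)-F_Y(s)=\sum_{x=s}^{s+g-1}P_Y(x)\ge gP_Y(s).$$
For $1\le x\le s$, we have $P_Y(x-1)/P_Y(x)\le s/(s+g+1)$. Summing a geometric series gives $F_Y(s)\le P_Y(s)(s+g+1)/(g+1)$. Dividing the two bounds proves the claim. ∎

### A.5 Proof of Lemma 5

For a function of independent fair bits $\xi_i$, let $D_i$ be its change when $\xi_i$ is switched from $0$ to $1$. The Efron–Stein inequality [10] bounds its variance by $\frac14\sum_i\mathbb ED_i^2$. We apply this to $Z-w\,\mathrm{SW}(W)$, with one bit for each unknown approval.

There are $\sum_W(u_c-l_c)$ bits belonging to members. For each of them, $D_i\in\{-w,1-w\}$, so $D_i^2\le w^2$.

For a bit belonging to an outsider, $D_i\in\{0,1\}$ is independent of $\xi_i$, so $\mathbb ED_i^2=2\,\mathbb E[\xi_iD_i]$. If $\xi_iD_i=1$, deleting this approval lowers $Z$, so the approval is counted in the welfare of every SWM committee. The sum of $\xi_iD_i$ over these bits is therefore at most $Z$. Their total contribution to the bound is at most $\frac12\mathbb EZ$. ∎
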